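# Singular Values Determine the Deterministic Oracle Complexity of Split Problems with Multiple Output Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Self-adaptive algorithms for split problems run without the norm of the linear operator, but their standard complexity bounds still depend on it. In this study, the optimal bound is found for each individual operator. Let $s_1\ge s_2\ge\cdots$ be the singular values of the operator that collects the $N$ outputs, and let the unknown lie in a known closed convex set of radius $R$. We give algorithms that use no spectral information and reach residual $\varepsilon$ on consistent problems after $O(1+\mathcal N_p)$ rounds of resolvent evaluations, where

$$\mathcal N_p=\inf_{t>0}\Big\{(Rt/\varepsilon)^p+\sum_j\log^+(s_j/t)\Big\}.$$

Here $p=2$ for monotone null point and equilibrium problems with fixed resolvent parameters, and $p=1$ for feasibility problems. Auxiliary convex programs are not counted. For every choice of bounded operators with infinite-dimensional output spaces, we prove a worst-case lower bound for all deterministic methods that matches up to a factor depending only on $N$. The general algorithm contains a viscosity step, and its output converges strongly to the viscosity solution as its tolerances tend to zero.

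**Keywords:** split common null point problem; split generalized equilibrium problem; split feasibility problem; self-adaptive algorithm; oracle complexity; singular values

**MSC:** 47J25; 47H05; 90C25; 90C60

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces, $\mathcal A_i:\mathcal H\to\mathcal H_i$ bounded linear operators, and $\mathcal K\subseteq\mathcal H$, $\mathcal D_i\subseteq\mathcal H_i$ non-empty closed convex sets. The split feasibility problem with multiple output sets (SFPMOS) asks for

$$z\in\mathcal K\quad\text{with}\quad \mathcal A_iz\in\mathcal D_i,\qquad i=1,\dots,N. \tag{1}$$

It is due to Censor and Elfving [1] for $N=1$ and to Reich et al. [2] in general; see [3] for a recent extension. Following Byrne et al. [4], Reich and Tuyen [5] replaced the sets by the zeros of maximal monotone operators $\mathcal M_i$. This gives the split common null point problem with multiple output sets (SCNPPMOS): find

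$$z\in\mathcal K\quad\text{with}\quad 0\in\mathcal M_i(\mathcal A_iz),\qquad i=1,\dots,N. \tag{2}$$

Godwin et al. [6] studied the split generalized equilibrium problem with multiple output sets (SGEPMOS): find $z\in\mathcal K$ with $\mathcal A_iz\in\mathcal D_i$ and

$$\psi_i(\mathcal A_iz,y)+\varphi_i(\mathcal A_iz,y)\ge0\qquad\forall\,y\in\mathcal D_i,\quad i=1,\dots,N. \tag{3}$$

An operator or bifunction on $\mathcal H$ itself is included by taking some $\mathcal A_i=I$.

Each condition in (1)–(3) has the form $r_i(z):=(I-J_i)\mathcal A_iz=0$, where $J_i$ is a projection or a resolvent. Asad et al. [7] proved strong convergence to a common solution of (2) and (3). They combined the viscosity method [8] with step sizes

$$\tau_{i,k}=\rho_{i,k}\frac{\|r_i(x_k)\|^2}{\|\mathcal A_i^*r_i(x_k)\|^2+\theta_{i,k}}, \tag{4}$$

which, like those of López et al. [9], do not involve $\|\mathcal A_i\|$.

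Removing the norm from the algorithm does not remove it from the cost. Put $\mathcal A=(\mathcal A_1,\dots,\mathcal A_N)$, and let $R$ bound the distance from the initial point to a solution. The standard estimate for reaching residual $\varepsilon$ is $O((\|\mathcal A\|R/\varepsilon)^2)$ iterations. For (4) with one output, constant $\rho$ and $\theta=0$, this order is attained by linear equations in two unknowns [10]. For (1), Nesterov's method [11] gives $O(\|\mathcal A\|R/\varepsilon)$; see [12] for recent norm-free primal–dual methods. Lower bounds for related problems [13–17] choose the whole instance adversarially, including any linear operator in it.

In applications, however, $\mathcal A$ is given, and it is often compact. For linear equations, conjugate gradients profit from the decay of its singular values [18, Chapter 7]. In dimension $m$, cutting-plane methods need only $O(m\log(1/\varepsilon))$ steps [13,19]. This leads to two questions. What is the best possible cost of the nonlinear problems (1)–(3) for a *given* operator? Can an algorithm achieve that cost without knowing the spectrum?

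Both questions are answered here for deterministic methods, a known bounded set $\mathcal K$, fixed resolvent parameters, and monotone sums $\psi_i+\varphi_i$. Cost is measured in rounds of resolvent evaluations. With $\mathcal N_p$ as in the abstract, the results are as follows.

1. One algorithm solves every consistent combination of (1)–(3) in $O(1+\mathcal N_2)$ rounds. Its output can be made to converge strongly to the viscosity solution as $\varepsilon\to0$, at the same order of cost when $\mathcal A\neq0$ (Theorem 1).
2. A second algorithm solves (1) in $O(1+\mathcal N_1)$ rounds (Theorem 2). Both algorithms access $\mathcal A$ and $\mathcal A^*$ through at most two products each per round.
3. For every $\mathcal A$ with infinite-dimensional output spaces, both bounds are optimal in the worst case, up to a factor depending only on $N$. This holds even among methods that know $\mathcal A$ completely and evaluate the resolvents at arbitrary points (Theorem 3).

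For example, if $s_j\asymp j^{-a}$, the exponents $2$ and $1$ above become $2/(1+2a)$ and $1/(1+a)$. To our knowledge, no such operator-by-operator characterization was previously available. A related question, on convex minimization when the domain and the smoothness are measured in different norms, was raised in [20].

Several earlier ideas enter the proofs. Algorithm 1 is a proximal form of the inscribed ellipsoid method [19], and Lemma 4 adapts the volume argument for that method. Its objective is a Gaussian relative entropy, as in [21]. Interpolation between projections and centres appears in [22], and determinant potentials in [23]. The two kinds of cut in Algorithm 2 follow the productive and non-productive steps of [24]. Algorithm 3 uses the coupling in Nesterov's method [11,25]; acceleration was also combined with centring in [26]. Lemma 6 adapts the resisting oracles of [13].

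## 2. Preliminaries

We write $\log^+u=\max\{0,\log u\}$, with $\log^+0=0$, and $\|u\|_B=\langle Bu,u\rangle^{1/2}$ for a positive definite operator $B$. The product $\mathcal H_1\times\dots\times\mathcal H_N$ carries its usual Hilbert norm.

**Assumption 1.** *The set $\mathcal K$ is closed and convex. A point $x_0\in\mathcal K$ and a number $R>0$ are given, with $\|x-x_0\|\le R$ for all $x\in\mathcal K$. For each $i$, a parameter $\lambda_i>0$ is fixed, and $J_i$ is of one of the following types.*

*(a) $J_i$ is the metric projection $P_{\mathcal D_i}$.*

*(b) $J_i=(I+\lambda_i\mathcal M_i)^{-1}$, where $\mathcal M_i$ is maximal monotone.*

*(c) $J_iy$ is the point $u\in\mathcal D_i$ with $\lambda_i\Theta_i(u,w)+\langle w-u,u-y\rangle\ge0$ for all $w\in\mathcal D_i$. Here $\Theta_i=\psi_i+\varphi_i$ vanishes on the diagonal and satisfies $\Theta_i(u,w)+\Theta_i(w,u)\le0$. It is upper hemicontinuous in $u$, and convex and lower semicontinuous in $w$.*

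Set $J=J_1\times\dots\times J_N$ and

$$r(x)=(I-J)\mathcal Ax,\qquad \Omega=\{x\in\mathcal K:r(x)=0\}.$$

An *$\varepsilon$-solution* is a point $x\in\mathcal K$ with $\|r(x)\|\le\varepsilon$. The following facts are standard.

**Lemma 1** ([27,28]). *Each $J_i$ is everywhere defined, single-valued and firmly nonexpansive, and so is $I-J_i$. The equation $r_i(z)=0$ is the corresponding condition in (1), (2) or (3), and $\Omega$ is closed and convex. Moreover:*

*(i) $r$ is $\|\mathcal A\|$-Lipschitz, and $\langle\mathcal A^*r(x),x-z\rangle\ge\|r(x)\|^2$ for $x\in\mathcal H$, $z\in\Omega$.*

*(ii) If $x_k\in\mathcal K$, $x_k\rightharpoonup x$ and $r(x_k)\to0$, then $x\in\Omega$.*

*(iii) If every $J_i$ is of type (a), then $f=\frac12\|r\|^2$ is convex, $\nabla f=\mathcal A^*r$, and*

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\mathcal A(y-x)\|^2 .$$

**Definition 1.** *The singular values of a bounded operator $\mathcal A$, compact or not, are*

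$$s_j(\mathcal A)=\sup_{\dim X=j}\ \min_{x\in X,\ \|x\|=1}\|\mathcal Ax\|,$$

*with $s_j(\mathcal A)=0$ for $j>\dim\mathcal H$. For $t,\xi>0$ and $p\in\{1,2\}$, put*

$$E_{\mathcal A}(t)=\sum_{j\ge1}\log^+\frac{s_j(\mathcal A)}{t}\in[0,\infty],\qquad \mathcal N_p(\mathcal A,\xi)=\inf_{t>0}\big\{(\xi t)^p+E_{\mathcal A}(t)\big\}.$$

The non-increasing function $E_{\mathcal A}$ is the classical volume estimate for the metric entropy of an ellipsoid [29]. We abbreviate $s_j=s_j(\mathcal A)$, $E=E_{\mathcal A}$ and $\mathcal N_p=\mathcal N_p(\mathcal A,R/\varepsilon)$. Since $s_1=\|\mathcal A\|$ and $u^p\ge\log u$,

$$\log^+(\xi\|\mathcal A\|)\le\mathcal N_p(\mathcal A,\xi)\le(\xi\|\mathcal A\|)^p. \tag{5}$$

**Lemma 2.** *Let $X\subseteq\mathcal H$ be a subspace of dimension at most $k$, and let $\beta_1,\beta_2\ge0$. Suppose that $G$ is positive semidefinite on $X$ and $\langle Gu,u\rangle\le\beta_1\|u\|^2+\beta_2\|\mathcal Au\|^2/t^2$ for $u\in X$. Then*

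$$\log\det(I+G)\le k\log(1+\beta_1+\beta_2)+2E(t).$$

**Proof.** By the min–max principle, the $j$th largest eigenvalue of $I+G$ is at most $1+\beta_1+\beta_2s_j^2/t^2\le(1+\beta_1+\beta_2)\max\{1,s_j^2/t^2\}$. □

**Lemma 3.** *For $p\in\{1,2\}$, we have $\mathcal N_p(\mathcal A,\xi)\le N^2\max_i\mathcal N_p(\mathcal A_i,\xi)$.*

**Proof.** A subspace $X$ of dimension $N(j-1)+1$ contains a unit vector orthogonal to the first $j-1$ right singular vectors of every $\mathcal A_i|_X$. Hence $s_{N(j-1)+1}(\mathcal A)\le\sqrt N\max_is_j(\mathcal A_i)$, and therefore $E_{\mathcal A}(\sqrt Nt)\le N\sum_iE_{\mathcal A_i}(t)$. Given $t_1,\dots,t_N>0$, the choice $t=\max_it_i$ yields

$$\mathcal N_p(\mathcal A,\xi)\le N\sum_i\big[(\xi t_i)^p+E_{\mathcal A_i}(t_i)\big].$$

Now minimize over the $t_i$. □

**Definition 2.** *In one* round*, a method chooses arbitrary points $y_i\in\mathcal H_i$ and receives $J_1y_1,\dots,J_Ny_N$. It may use full knowledge of $\mathcal A$ and $\mathcal K$, and all other computations are free. Fix $\mathcal A$, $R$, $\varepsilon$ and the $\lambda_i$. Then $\mathrm{Comp}_2$ is the least number of rounds within which some deterministic method finds an $\varepsilon$-solution of every problem that satisfies Assumption 1 and has $\Omega\ne\emptyset$. The number $\mathrm{Comp}_1$ is defined likewise, with every $J_i$ of type (a).*

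## 3. Main Result

We first describe a centring routine on which both algorithms are built. It proposes points $v_j\in\mathcal K$ and receives vectors $g_j\in\mathcal H$, called *cuts*. For a positive definite operator $\Sigma$ on a finite-dimensional space, let

$$\Psi(\Sigma)=\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ \ge0,$$

with $\Psi=0$ on the zero space.

---

**Algorithm 1:** Centring routine with budget $n$.

**Step 0.** Set $\sigma=R\sqrt{20/n}$ and $k=0$.

**Step 1.** Let $Z_k=\{z\in\mathcal K:\langle g_j,v_j-z\rangle\ge1\text{ for }1\le j\le k\}$. If $Z_k=\emptyset$, stop and report *empty*. Otherwise, if $k=n$, stop and report *exhausted*.

**Step 2.** Let $X_k=\operatorname{span}\{g_1,\dots,g_k\}$. Over $v\in\mathcal K$ and positive definite $\Sigma$ on $X_k$, minimize

$$\Phi(v,\Sigma)=\sigma^{-2}\|v-x_0\|^2+\Psi(\Sigma)\quad\text{subject to}\quad\sigma\|g_j\|_\Sigma\le\langle g_j,v_j-v\rangle,\ \ 1\le j\le k. \tag{6}$$

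Propose the optimal $v$ as $v_{k+1}$.

**Step 3.** Receive a cut $g_{k+1}$, increase $k$ by one, and return to Step 1.

---

If $Z_k\ne\emptyset$, then (6) is feasible: take $v\in Z_k$ and $\Sigma$ small. The minimum is attained because $\mathcal K$ is weakly compact and $\Psi$ has compact sublevel sets. In the variables $(v,\Sigma^{1/2})$ the program is strictly convex, so its solution is unique. Denote its value by $\Phi_k$, and note that $\Phi_0=0$.

**Lemma 4.** *If $k\ge1$ and $Z_k\ne\emptyset$, then $\Phi_k\ge\Phi_{k-1}+\frac15$.*

**Proof.** Put $X=X_k$ and $g=g_k$. Since $Z_k\neq\emptyset$, we have $g\ne0$. Let $(v,\Sigma)$ and $(v',\Sigma')$ solve the programs with indices $k-1$ and $k$, so that $v=v_k$.

Extend $\Sigma$ to $X$ by the identity on $X\ominus X_{k-1}$. The extended pair minimizes $\Phi$, subject to the first $k-1$ constraints, among all pairs whose operator acts on $X$. Indeed, these constraints involve only the compression of the operator to $X_{k-1}$, and compression does not increase $\Psi$, by Fischer's determinant inequality and $\Psi\ge0$.

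Let $\bar v=(v+v')/2$. Since $2\log\frac98>\frac15$, it suffices to find $\bar\Sigma$ on $X$ such that $(\bar v,\bar\Sigma)$ satisfies the first $k-1$ constraints and

$$\Phi(\bar v,\bar\Sigma)\le\tfrac12(\Phi_{k-1}+\Phi_k)-\log\tfrac98. \tag{7}$$

Write $\Sigma=W^2$ and $\Sigma'=WT^2W$ with $W$ and $T$ positive definite. Put $\theta=\|g\|_{\Sigma'}/\|g\|_\Sigma=\|TWg\|/\|Wg\|$.

*Case 1: $\theta\le\frac12$.* Take $\bar\Sigma=W\big(\frac{I+T}2\big)^2W$. Then $\|u\|_{\bar\Sigma}\le\frac12(\|u\|_\Sigma+\|u\|_{\Sigma'})$, so the constraints hold. Moreover, $\bar\Sigma\le\frac12(\Sigma+\Sigma')$ and

$$\det\bar\Sigma=\sqrt{\det\Sigma\,\det\Sigma'}\ \prod_\tau\frac{(1+\tau)^2}{4\tau},$$

where $\tau$ runs over the eigenvalues of $T$. Every factor is at least $1$. Some eigenvalue is at most $\frac12$, and its factor is at least $\frac98$. Together with the convexity of $\|\cdot-x_0\|^2$, this gives (7).

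*Case 2: $\theta>\frac12$.* Take

$$\Sigma_0=WTW,\qquad\delta=\frac{P_X(v-v')}{2\sigma},\qquad\bar\Sigma=\Sigma_0+\langle\delta,\cdot\rangle\delta .$$

We have $\Sigma_0\le\frac12(\Sigma+\Sigma')$, $\det\Sigma_0=\sqrt{\det\Sigma\det\Sigma'}$ and $\|u\|_{\Sigma_0}^2\le\|u\|_\Sigma\|u\|_{\Sigma'}$. For $j<k$, let $b=\langle g_j,v_j-v\rangle/\sigma$ and $b'=\langle g_j,v_j-v'\rangle/\sigma$. Then

$$\|g_j\|_{\bar\Sigma}^2\le bb'+\tfrac14(b-b')^2=\tfrac14(b+b')^2,$$

which is the $j$th constraint for $(\bar v,\bar\Sigma)$.

The $k$th constraint for $(v',\Sigma')$ says that $\langle g,\delta\rangle\ge\frac12\|g\|_{\Sigma'}$. Hence

$$\frac{\det\bar\Sigma}{\det\Sigma_0}=1+\langle\Sigma_0^{-1}\delta,\delta\rangle\ge1+\frac{\langle g,\delta\rangle^2}{\|g\|_{\Sigma_0}^2}\ge1+\frac\theta4>\frac98 .$$

The extra trace $\|\delta\|^2$ is absorbed by the parallelogram law:

$$\sigma^{-2}\|\bar v-x_0\|^2+\|\delta\|^2\le\tfrac12\sigma^{-2}\big(\|v-x_0\|^2+\|v'-x_0\|^2\big).$$

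Thus (7) holds in this case too. □

**Lemma 5.** *Let $t>0$ satisfy $20E(t)<n$, and suppose that every cut satisfies*

$$\langle g_j,u\rangle^2\le\frac n{800R^2}\Big(\|u\|^2+\frac{\|\mathcal Au\|^2}{t^2}\Big)\qquad\forall\,u\in\mathcal H. \tag{8}$$

*Then Algorithm 1 with budget $n$ never reports* exhausted.

**Proof.** Suppose that $n$ cuts have been made and that $z\in Z_n$. Let $G$ be the operator on $X_n$ with quadratic form $\frac1{40}(\|u\|^2+\|\mathcal Au\|^2/t^2)$, and put $\Sigma=(I+G)^{-1}$. Applying (8) to $u=\Sigma g_j$ gives

$$\sigma^2\|g_j\|_\Sigma^4\le\langle Gu,u\rangle\le\|g_j\|_\Sigma^2 .$$

So $\sigma\|g_j\|_\Sigma\le1$, and $(z,\Sigma)$ is feasible in (6). Since $\Sigma\le I$, Lemmas 4 and 2 yield

$$\frac n5\le\Phi_n\le\frac{R^2}{\sigma^2}+\log\det(I+G)\le\frac n{20}+\frac n{20}+2E(t).$$

This contradicts $20E(t)<n$. □

Now assume $\Omega\ne\emptyset$. Let $h:\mathcal H\to\mathcal H$ be a contraction with constant $L<1$, and put $F=I-h$. The *viscosity solution* is the unique point $\hat x=P_\Omega h(\hat x)$. It satisfies $\langle F\hat x,\hat x-z\rangle\le0$ for all $z\in\Omega$.

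---

**Algorithm 2:** Viscosity-type centring algorithm for problems (1)–(3).

**Step 0.** Choose $\varepsilon>0$ and $\eta\in(0,1]$. Set $n=1$.

**Step 1.** Set $Y=\emptyset$ and run Algorithm 1 with budget $n$. At each proposal $v$, evaluate $r(v)$.

- If $\|r(v)\|>\varepsilon$, send the cut $g=\mathcal A^*r(v)/\|r(v)\|^2$.
- Otherwise, add $v$ to $Y$ and send $g=Fv/(\eta R\|Fv\|)$, with $g=0$ if $Fv=0$.

**Step 2.** If the report is *exhausted*, double $n$ and return to Step 1.

**Step 3.** Return the earliest point $x_{\varepsilon,\eta}\in Y$ that minimizes $\Gamma(y)=\max_{y'\in Y}\langle Fy,y-y'\rangle$ over $Y$.

---

**Theorem 1.** *Let Assumption 1 hold and let $\Omega\ne\emptyset$. Algorithm 2 returns an $\varepsilon$-solution after at most $3200(\mathcal N_2+\eta^{-2})$ rounds. Moreover, $x_{\varepsilon,\eta}\to\hat x$ strongly as $(\varepsilon,\eta)\to(0,0)$.*

**Proof.** Let $n$ be the first power of two exceeding $800(\mathcal N_2+\eta^{-2})$. Choose $t>0$ with

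$$n>800\big((Rt/\varepsilon)^2+E(t)+\eta^{-2}\big).$$

Cuts of the first kind satisfy $|\langle g,u\rangle|\le\|\mathcal Au\|/\varepsilon$. Cuts of the second kind satisfy $|\langle g,u\rangle|\le\|u\|/(\eta R)$. Hence (8) holds. By Lemma 5, a run with budget at most $n$ reports *empty*. The total number of rounds is less than $2n$, which gives the stated bound.

Consider the last run, and let $\beta=\sup_{x\in\mathcal K}\|Fx\|$. By Lemma 1(i), $\hat x$ satisfies $\langle g,v-\hat x\rangle\ge1$ for each cut of the first kind. It must therefore violate this inequality for a cut of the second kind. So $Y$ contains a point $v^*$ with

$$\langle Fv^*,v^*-\hat x\rangle\le\eta R\beta . \tag{9}$$

In particular, the output is defined and is an $\varepsilon$-solution.

Let $\omega(\varepsilon)\ge0$ be the supremum of $\langle F\hat x,\hat x-y\rangle$ over all $\varepsilon$-solutions $y$. Weak compactness of $\mathcal K$ and Lemma 1(ii) show that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Since $F$ is $(1-L)$-strongly monotone,

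$$(1-L)\|y-\hat x\|^2\le\langle Fy,y-\hat x\rangle+\omega(\varepsilon)\qquad\forall\,y\in Y. \tag{10}$$

By (9) and (10), $\Delta:=\|v^*-\hat x\|\to0$. As $F$ is $2$-Lipschitz, every $y'\in Y$ satisfies

$$\begin{aligned}\langle Fv^*,v^*-y'\rangle&=\langle Fv^*-F\hat x,v^*-y'\rangle+\langle F\hat x,v^*-\hat x\rangle+\langle F\hat x,\hat x-y'\rangle\\&\le(4R+\beta)\Delta+\omega(\varepsilon).\end{aligned}$$

For $x=x_{\varepsilon,\eta}$, it follows that

$$\langle Fx,x-\hat x\rangle\le\Gamma(x)+\beta\Delta\le\Gamma(v^*)+\beta\Delta\le(4R+2\beta)\Delta+\omega(\varepsilon).$$

A second application of (10) gives $x_{\varepsilon,\eta}\to\hat x$. □

**Remark 1.** Take $\eta^{-2}=\log(e+1/\varepsilon)$. If $\mathcal A\ne0$, then by (5) the cost remains $O(\mathcal N_2)$ as $\varepsilon\to0$, and the output converges strongly to $\hat x$. An unbounded constraint set may be intersected with any ball that contains $\hat x$; this does not change the viscosity solution.

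For the SFPMOS, the convexity of $f=\frac12\|r\|^2$ permits a faster scheme. It learns a metric from products with $\mathcal A$ and $\mathcal A^*$. Below, $\Pi$ is a finite-rank orthogonal projection on the product of the output spaces. The operator $\mathcal A^*\Pi\mathcal A$ is stored through the vectors $\mathcal A^*w$, where $w$ runs over an orthonormal basis of the range of $\Pi$.

---

**Algorithm 3:** Accelerated centring algorithm for the SFPMOS.

**Step 0.** Choose $\varepsilon>0$, evaluate $r(x_0)$, and set $n=1$.

**Step 1.** Begin a run: start Algorithm 1 with budget $n$, and set

$$\gamma=\varepsilon\sqrt n,\qquad t=\frac{n\varepsilon}{60R},\qquad y=x_0,\qquad\Pi=0 .$$

**Step 2.** If $\|r(y)\|\le\varepsilon$, return $y$. If Algorithm 1 has reported *empty*, return "$\Omega=\emptyset$". If it has reported *exhausted*, or if this run has executed Step 3 $7n$ times, double $n$ and go to Step 1.

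**Step 3.** With $v$ the current proposal of Algorithm 1, compute

$$B=4(t^2I+\mathcal A^*\Pi\mathcal A),\qquad\alpha=\min\{1,f(y)/\gamma^2\},\qquad x=(1-\alpha)y+\alpha v,$$

$$y^+=\operatorname*{argmin}_{u\in\mathcal K}\Big\{\langle\nabla f(x),u\rangle+\tfrac12\|u-x\|_B^2\Big\},\qquad d=x-y^+ .$$

**Step 4.** Perform the first applicable action, and go to Step 2.

- *Metric step.* If $\|\mathcal Ad\|>\|d\|_B$, enlarge the range of $\Pi$ by $\mathcal Ad$.
- *Descent step.* If $f(y^+)\le(1-\alpha/2)f(y)$, replace $y$ by $y^+$.
- *Cutting step.* Send $g=Bd/(\gamma\|d\|_B)$ to Algorithm 1, with $g=0$ if $d=0$.

---

**Theorem 2.** *Let Assumption 1 hold, with every $J_i$ of type (a). After at most $3400(1+\mathcal N_1)$ rounds, Algorithm 3 either returns an $\varepsilon$-solution or correctly reports that $\Omega=\emptyset$.*

**Proof.** We first show that no cut removes a point $z\in\Omega$. At a cutting step, $\|\mathcal Ad\|\le\|d\|_B$. Lemma 1(iii) and the optimality condition $\langle\nabla f(x)-Bd,u-y^+\rangle\ge0$ give

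$$f(y^+)\le f(u)+\langle Bd,x-u\rangle-\tfrac12\|d\|_B^2\qquad\forall\,u\in\mathcal K.$$

Take $u=(1-\alpha)y+\alpha z$. Then $f(u)\le(1-\alpha)f(y)$ and $x-u=\alpha(v-z)$. Since the descent test has failed,

$$\alpha\langle Bd,v-z\rangle>\tfrac12\|d\|_B^2+\tfrac\alpha2f(y)\ge\|d\|_B\sqrt{\alpha f(y)}\ge\alpha\gamma\|d\|_B .$$

Thus $d\ne0$ and $\langle g,v-z\rangle\ge1$. Hence $\Omega\subseteq Z_k$ for all $k$, and a report of infeasibility is correct.

Next, we count the steps in a run for which $20E(t)<n$.

*Cutting steps.* Each cut satisfies

$$\langle g,u\rangle^2\le\frac{\|u\|_B^2}{\gamma^2}\le\frac n{900R^2}\Big(\|u\|^2+\frac{\|\mathcal Au\|^2}{t^2}\Big).$$

By Lemma 5, *exhausted* is never reported. There are at most $n$ cutting steps.

*Metric steps.* Put $B_0=B/4$. At a metric step, $\|\mathcal Ad\|^2>4\|d\|_{B_0}^2$ and $\|\Pi\mathcal Ad\|^2\le\|d\|^2_{B_0}$. Let $w$ be the unit vector in the direction of $(I-\Pi)\mathcal Ad$, and let $a=\mathcal A^*w$. Then

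$$\langle a,d\rangle^2=\|(I-\Pi)\mathcal Ad\|^2>3\|d\|_{B_0}^2,$$

so $\langle B_0^{-1}a,a\rangle>3$. The step adds $\langle a,\cdot\rangle a$ to $B_0$. It therefore multiplies $\det(I+\mathcal A^*\Pi\mathcal A/t^2)$ by more than $4$. After $k$ metric steps, Lemma 2 gives $4^k\le2^ke^{2E(t)}$. Hence $k\le3E(t)$.

*Descent steps.* Those with $\alpha=1$ come first, and each at least halves $f(y)$. Suppose that there are $k\ge1$ of them. The first one and Lemma 1(i) give $(1-2^{-1/2})\|r(x_0)\|\le\|\mathcal A\|R$, so $f(x_0)\le8\|\mathcal A\|^2R^2$. Just before the last one, $f(y)\ge\gamma^2$. Consequently,

$$2^{k-1}\le\frac{8\|\mathcal A\|^2R^2}{\gamma^2}\le n\frac{\|\mathcal A\|^2}{t^2},$$

and $k\le n+3E(t)$. A descent step with $\alpha<1$ increases $1/f(y)$ by at least $1/(2\gamma^2)$. After $4n$ such steps, $f(y)\le\varepsilon^2/2$ and the algorithm stops.

The run thus has at most $6n+6E(t)<7n$ steps, and it ends by returning an answer.

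Finally, let $n$ be the least number in $\{1,2,4,\dots\}$ exceeding $60\mathcal N_1$. Choose $t_0>0$ with $60(Rt_0/\varepsilon+E(t_0))<n$. Then $t>t_0$, so $20E(t)<n$. All runs up to this one together have at most $14n$ steps, and each step uses at most two rounds. The total is at most $1+28\max\{1,120\mathcal N_1\}$. □

**Remark 2.** If $\mathcal K$ is the ball of radius $R$ about $x_0$, the auxiliary problems in Algorithms 1–3 reduce to finite-dimensional convex programs on spans of stored vectors. Their size is polynomial in the number of rounds and does not depend on $\dim\mathcal H$.

We turn to the lower bounds. The next lemma is a bisection argument run on many singular directions at once.

**Lemma 6.** *Fix $i$, an integer $n\ge1$ and $\gamma>0$, and suppose that $E_{\mathcal A_i}(6\gamma\sqrt n/R)\ge3n$. There are a finite-dimensional subspace $X\subseteq\mathcal H$, with image $V=\mathcal A_iX$, and an $n$-stage procedure as follows. At stage $k$, it announces a $1$-Lipschitz function $U_k:\mathcal H_i\to[\gamma,\infty)$ and receives an arbitrary point $y_k\in\mathcal H_i$. It then produces an affine function $a_k$ with $\nabla a_k\in V$ and $\|\nabla a_k\|\le1$. These functions satisfy:*

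*(i) $a_k(y_k)=U_k(y_k)$, and $a_l\le U_k$ for all $l\ge k$;*

*(ii) $\|\sum_k\beta_k\nabla a_k\|^2\le2\sum_k\beta_k^2$ for all real $\beta_1,\dots,\beta_n$;*

*(iii) some $z\in X$ with $\|z\|\le R$ has $a_k(\mathcal A_iz)\le0$ for all $k$.*

**Proof.** Put $t=6\gamma\sqrt n/R$. Let $m$ be the smaller of $n$ and the number of indices $j$ with $s_j(\mathcal A_i)>t$. For each $j\le m$, choose a $j$-dimensional subspace on which $\|\mathcal A_ix\|\ge\frac12s_j(\mathcal A_i)\|x\|$. Take the singular value decomposition of $\mathcal A_i$ on the sum of these subspaces. It provides orthonormal systems $(u_j)_{j\le m}$ and $(w_j)_{j\le m}$ with

$$\mathcal A_iu_j=\nu_jw_j,\qquad\nu_j\ge\tfrac12s_j(\mathcal A_i).$$

Let $X$ be the span of the $u_j$.

Each index $j$ carries a centre $c_j$, a length $\ell_j$ and a slope $\kappa_j$. Initially $c_j=0$, $\ell_j=\nu_jR/(3\sqrt n)$ and $\kappa_j=1$. Call $j$ *active* while $\kappa_j\ell_j\ge\gamma$. At stage $k$, announce

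$$U_k(y)=\max_{j\text{ active}}\kappa_j\big(|\langle w_j,y\rangle-c_j|+\ell_j\big).$$

Given $y_k$, choose a maximizing index $j$ and a sign $\varsigma\in\{-1,1\}$ such that

$$a_k(y)=\kappa_j\big(\varsigma(\langle w_j,y\rangle-c_j)+\ell_j\big)$$

agrees with $U_k$ at $y_k$. Then replace $(c_j,\ell_j,\kappa_j)$ by $(c_j-2\varsigma\ell_j,\ \ell_j/4,\ \kappa_j/4)$.

Initially $\kappa_j\ell_j\ge\gamma s_j(\mathcal A_i)/t$, and each use of $j$ divides this product by $16$. So $j$ can be used at least $\max\{1,\frac13\log(s_j(\mathcal A_i)/t)\}$ times. These numbers add up to at least $n$, whether $m=n$ or $m<n$. Hence an active index exists at every stage.

For real $u$, we have $\frac\kappa4(|u-c\pm2\ell|+\frac\ell4)\le\kappa(|u-c|+\ell)$. Thus $U_{k+1}\le U_k$, which together with $a_k\le U_k$ proves (i). The gradients belonging to index $j$ are $\pm w_j,\pm w_j/4,\pm w_j/16,\dots$, so (ii) follows from the Cauchy–Schwarz inequality.

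For (iii), let $c_j^*$ be the final centres and put $z=\sum_jc_j^*u_j/\nu_j$. Since $|c_j^*|$ is at most $\frac83$ times the initial length, $|c_j^*|\le\nu_jR/\sqrt n$, and so $\|z\|\le R$. Suppose that $a_k$ was formed from $(c,\ell,\kappa)$. That centre moved by $-2\varsigma\ell$ at stage $k$, and by at most $\frac23\ell$ afterwards. Therefore $a_k(\mathcal A_iz)\le\kappa(-2\ell+\frac23\ell+\ell)<0$. □

In the next two lemmas, $\mathcal H_i$ is infinite-dimensional. We take $x_0=0$ and $\mathcal K=\{x\in X:\|x\|\le R\}$, with $X$ from Lemma 6. For $l\neq i$ we take $J_l=I$, which is of each of the types (a)–(c). Consider a deterministic method that makes $n-1$ rounds, adding idle rounds if it stops earlier. Denote its queries to $J_i$ by $q_1,\dots,q_{n-1}$ and its output by $x\in\mathcal K$. Put $q_n=\mathcal A_ix\in V$.

**Lemma 7.** *If $E_{\mathcal A_i}(54\varepsilon\sqrt n/R)\ge3n$, the method fails to find an $\varepsilon$-solution of some consistent problem in which $J_i$ is both of type (b) and of type (c).*

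**Proof.** Use Lemma 6 with $\gamma=9\varepsilon$ and $y_k=q_k$. Fix a unit vector $e\perp V$. Define the running maxima and their increments by

$$m_0=0,\qquad m_k(y)=\max\{m_{k-1}(y),a_k(y)\},\qquad d_k=m_k-m_{k-1},$$

and set

$$G(y)=\frac18\Big[\sum_{k=1}^nd_k(y)\nabla a_k+\big(m_n(y)+\langle e,y\rangle\big)e\Big],\qquad J_i=I-G .$$

By Lemma 6(i), $d_l(q_k)=0$ for $l>k$. So $J_iq_k$ depends only on $a_1,\dots,a_k$. It can be given to the method at stage $k$, and it agrees with the final map.

Let $\Delta$ denote the difference of the values at two points. Since $d_k=\max\{0,a_k-m_{k-1}\}$, we have $\Delta d_k(\Delta a_k-\Delta m_{k-1})\ge(\Delta d_k)^2$. Therefore

$$\Delta d_k\,\Delta a_k\ge\Delta d_k\,\Delta m_k=\tfrac12\big[(\Delta m_k)^2-(\Delta m_{k-1})^2+(\Delta d_k)^2\big].$$

Put $b=\langle e,\Delta y\rangle$. Summing over $k$ and using Lemma 6(ii), we obtain

$$\begin{aligned}8\langle\Delta G,\Delta y\rangle&\ge\tfrac12\sum_k(\Delta d_k)^2+\tfrac12(\Delta m_n)^2+(\Delta m_n+b)b\\&\ge\tfrac12\sum_k(\Delta d_k)^2+\tfrac12(\Delta m_n+b)^2\ \ge\ 16\|\Delta G\|^2 .\end{aligned}$$

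So $G$ is firmly nonexpansive and $\frac12$-Lipschitz. It follows that $J_i$ is a bijection and that $\mathcal M_i=(J_i^{-1}-I)/\lambda_i$ is monotone and Lipschitz, hence maximal monotone. The map $J_i$ is its resolvent. It is also the resolvent of the bifunctions $\psi_i(u,w)=\langle\mathcal M_iu,w-u\rangle$, $\varphi_i=0$ on $\mathcal D_i=\mathcal H_i$.

The point $z$ of Lemma 6(iii) satisfies $G(\mathcal A_iz)=0$, so the problem is consistent. However, $\|r(x)\|\ge\langle e,G(q_n)\rangle=m_n(q_n)/8\ge\gamma/8>\varepsilon$. □

Projections require a different construction, because the projection of a distant point may reveal many constraints at once. We attach a new direction to each constraint in such a way that enforcing one constraint relaxes all later ones.

**Lemma 8.** *If $E_{\mathcal A_i}(30\varepsilon n/R)\ge3n$, the method fails to find an $\varepsilon$-solution of some consistent SFPMOS.*

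**Proof.** Use Lemma 6 with $\gamma=5\varepsilon\sqrt n$. At stage $k$, choose a unit vector $e_k$ orthogonal to $V$, to $e_1,\dots,e_{k-1}$ and to $q_1,\dots,q_k$. Put $b_k=e_k+2\sum_{j<k}e_j$. Starting from $C_0=\mathcal H_i$, once $a_k$ has been chosen, define

$$C_k=C_{k-1}\cap\{y:\tfrac12a_k(y)\le\langle b_k,y\rangle\}.$$

The output set will be $\mathcal D_i=C_n$.

Let $k<n$. To choose $y_k$, consider for $\mu\ge0$

$$\pi(\mu)=P_{C_{k-1}}(q_k+\mu b_k),\qquad\chi(\mu)=\tfrac12U_k(\pi(\mu))-\langle b_k,\pi(\mu)\rangle .$$

The set $C_{k-1}$ is invariant under translation along $e_k$, so $\langle e_k,\pi(\mu)\rangle=\mu$. For $\mu>0$, the vector $\delta=\pi(\mu)-\pi(0)$ therefore has $\|\delta\|\ge\mu$. Firm nonexpansiveness gives $\langle b_k,\delta\rangle\ge\|\delta\|^2/\mu\ge\|\delta\|$, and hence $\chi(\mu)\le\chi(0)-\mu/2$. By continuity, there is $\mu\ge0$ with

$$\chi(\mu)\le0,\qquad\mu\chi(\mu)=0. \tag{11}$$

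Give $y_k=\pi(\mu)$ to the procedure, obtain $a_k$, and answer the query with $p_k=P_{C_k}q_k$.

We claim that $p_k\in C_n$, whatever happens at later stages. By (11) and Lemma 6(i), $y_k\in C_k$, and the vector

$$q_k+\tfrac\mu2\nabla a_k-y_k=(q_k+\mu b_k-y_k)+\mu\big(\tfrac12\nabla a_k-b_k\big)$$

is normal to $C_k$ at $y_k$. Thus $y_k=P_{C_k}(q_k+\frac\mu2\nabla a_k)$. Nonexpansiveness yields $\|p_k-y_k\|\le\mu/2$, and so $\langle e_k,p_k\rangle\ge\mu/2$.

Let $l>k$. The function $a_l-a_k$ is $2$-Lipschitz and non-positive at $y_k$. Hence

$$\tfrac12a_l(p_k)\le\tfrac12a_k(p_k)+\tfrac\mu2\le\langle b_k+e_k,p_k\rangle=\langle b_l,p_k\rangle .$$

The equality holds because $p_k\in q_k+V+\operatorname{span}\{e_1,\dots,e_k\}$ is orthogonal to $e_{k+1},\dots,e_l$. This proves the claim. Since $C_n\subseteq C_k$, we get $p_k=P_{C_n}q_k$, so all answers agree with the final set.

At the last stage, take $y_n=q_n$. Then $a_n(q_n)\ge\gamma$ and $\langle b_n,q_n\rangle=0$, while $\|\frac12\nabla a_n-b_n\|\le2\sqrt n$. Therefore

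$$\|r(x)\|=\operatorname{dist}(q_n,C_n)\ge\frac{\gamma}{4\sqrt n}>\varepsilon .$$

Finally, the point $z$ of Lemma 6(iii) has $\mathcal A_iz\in C_n$, so the problem is consistent. □

The characterization can now be stated.

**Theorem 3.** *Let $\mathcal H_1,\dots,\mathcal H_N$ be infinite-dimensional, and let $\mathcal A_i:\mathcal H\to\mathcal H_i$ be arbitrary bounded linear operators. For all $R,\varepsilon>0$ and $p\in\{1,2\}$, the deterministic complexities of Definition 2 satisfy*

$$\frac{\mathcal N_p(\mathcal A,R/\varepsilon)}{3000N^2}-1\ \le\ \mathrm{Comp}_p\ \le\ 3400\big(1+\mathcal N_p(\mathcal A,R/\varepsilon)\big).$$

*For $p=2$, the same bounds hold for the SCNPPMOS alone and for the SGEPMOS alone.*

**Proof.** The upper bounds follow from Theorem 1, with $\eta=1$ and $h\equiv x_0$, and from Theorem 2.

Suppose that $n-1$ rounds suffice. If $p=2$, Lemma 7 gives $E_{\mathcal A_i}(t)<3n$ for $t=54\varepsilon\sqrt n/R$ and every $i$. Hence $\mathcal N_2(\mathcal A_i,R/\varepsilon)\le(54^2+3)n\le3000n$. If $p=1$, Lemma 8 gives $\mathcal N_1(\mathcal A_i,R/\varepsilon)\le33n$ in the same way. Lemma 3 completes the proof. □

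**Remark 3.** If $\mathcal A$ is compact, the lower bounds also hold when $\mathcal K$ is the whole ball of radius $R$. Indeed, for every $\delta>0$, the space $V^\perp$ has an infinite-dimensional subspace on which $\|\mathcal A_i^*w\|\le\delta\|w\|$. Choose $e$ and the $e_k$ in it. Then $|\langle e,q_n\rangle|\le\delta R$ and $|\langle b_n,q_n\rangle|\le2\sqrt n\,\delta R$. For small $\delta$, the final strict inequalities of Lemmas 7 and 8 persist.

## 4. Consequences

In this section $\mathcal A\ne0$ and $R$ are fixed, and $\xi=R/\varepsilon\to\infty$. Implied constants may depend on the fixed data. Recall that $s_\infty=\lim_js_j$ is the essential norm of $\mathcal A$, which vanishes exactly when $\mathcal A$ is compact.

**Corollary 1.** *We have $\xi^{-p}\mathcal N_p(\mathcal A,\xi)\to s_\infty^p$. Hence, in the setting of Theorem 3, $\mathrm{Comp}_p=o(\varepsilon^{-p})$ if every $\mathcal A_i$ is compact, and $\mathrm{Comp}_p\asymp\varepsilon^{-p}$ otherwise.*

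**Proof.** The sum $E(t)$ is finite for $t>s_\infty$ and infinite for $0<t<s_\infty$. This gives the limit, and Theorem 3 gives the rest. □

**Corollary 2.** *In the setting of Theorem 3, let $a>0$.*

*(i) If $s_j\asymp j^{-a}$, then $\mathrm{Comp}_p\asymp\xi^{p/(1+ap)}$.*

*(ii) If $s_j\asymp e^{-aj}$, then $\mathrm{Comp}_p\asymp\log^2\xi$.*

**Proof.** The term $(\xi t)^p$ increases with $t$, and $E(t)$ is non-increasing. So, for every $t$, the number $\mathcal N_p$ lies between the minimum and the sum of these two terms. In (i), $E(t)\asymp t^{-1/a}$ as $t\to0$; take $t=\xi^{-ap/(1+ap)}$. In (ii), $E(t)\asymp\log^2(1/t)$; take $t=\xi^{-1}$ for the upper bound and $t=\xi^{-1/2}$ for the lower bound. □

The accelerated algorithm can also be made strongly convergent, at the price of an arbitrarily slowly growing factor.

**Corollary 3.** *Consider a consistent SFPMOS satisfying Assumption 1. Let $q=q(\varepsilon)$ be positive integers tending to infinity as $\varepsilon\to0$. Without spectral information, one can compute $\varepsilon$-solutions that converge strongly to $\hat x$, using $O(q\,\mathcal N_1)$ rounds. If $s_j\asymp j^{-a}$ with $a>0$, and $q=O(\log\xi)$, then $O(\mathcal N_1)$ rounds suffice.*

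**Proof.** Let $\eta^{-2}=\log(e+1/\varepsilon)$, and compute $w=x_{\eta,\eta}$ by Algorithm 2. By Theorem 1 and (5), $w\to\hat x$ and the cost is $O(\log\xi)=O(\mathcal N_1)$.

For $l=0,\dots,q$, apply Algorithm 3 to

$$\mathcal K_l=\{u\in\mathcal K:\|u-w\|\le2^{1-l}R\},$$

with centre $w$ and radius $2^{1-l}R$. Since $\mathcal K_0=\mathcal K$, at least one call returns a point. Keep the point $x$ returned for the largest $l$. If $l<q$, then $\hat x\notin\mathcal K_{l+1}$. In all cases, therefore,

$$\|x-w\|\le\max\{2\|w-\hat x\|,\ 2^{1-q}R\}\to0 .$$

These calls cost at most $3400\sum_{l=0}^q\big(1+\mathcal N_1(\mathcal A,2^{1-l}\xi)\big)$ rounds, and $\mathcal N_1(\mathcal A,2^{1-l}\xi)\le2\mathcal N_1$. If $s_j\asymp j^{-a}$, then $\mathcal N_1(\mathcal A,\zeta)=O(\zeta^{1/(1+a)})$ uniformly in $\zeta>0$. The sum is then $O(q+\mathcal N_1)$. □

## 5. Analytical Discussion

We evaluate the complexity formula in two examples.

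**Example 1.** *(Finite-dimensional)* Let $N=1$, and let $\mathcal A:\mathbb R^m\to\ell_2$ be an isometry. Then $E(t)=m\log^+(1/t)$, and direct minimization gives

$$\mathcal N_p(\mathcal A,\xi)=\begin{cases}\xi^p,&p\,\xi^p\le m,\\[2pt]\dfrac mp\Big(1+\log\dfrac{p\,\xi^p}m\Big),&p\,\xi^p>m.\end{cases}$$

The dimension-free bound and the cutting-plane bound are thus two regimes of one formula.

Now multiply $k$ of the singular values by $\Lambda>1$. The norm-based estimate $(\xi\|\mathcal A\|)^p$ grows by the factor $\Lambda^p$. In contrast, $\mathcal N_p$ grows by at most the additive term $k\log\Lambda$. Algorithms 2 and 3 achieve this without being told $k$ or $\Lambda$.

**Example 2.** *(Infinite-dimensional)* Let $\mathcal H=\mathcal H_1=\mathcal H_2=L^2(0,1)$, and let $(\mathcal Vx)(s)=\int_0^sx(u)\,du$. Take $\mathcal A_1=\mathcal V$ and $\mathcal A_2=\mathcal V^2$. If $x$ is an acceleration, the two outputs are the velocity and the position.

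The singular values of $\mathcal V$ are $2/((2j-1)\pi)$, and $\|\mathcal Vx\|\le\|\mathcal Ax\|\le\sqrt2\|\mathcal Vx\|$. Hence $s_j\asymp1/j$. By Corollary 2, the optimal cost has order $\xi^{2/3}$ for monotone or equilibrium conditions on the outputs, and order $\xi^{1/2}$ for convex constraints. The norm-based estimates have orders $\xi^2$ and $\xi$.

Table 1 collects the orders obtained in Section 4.

**Table 1.** Optimal deterministic number of rounds in the setting of Theorem 3, as $\xi=R/\varepsilon\to\infty$.

| Operator $\mathcal A$ | SCNPPMOS and SGEPMOS | SFPMOS |
|---|---|---|
| Not compact | $\xi^2$ | $\xi$ |
| $s_j\asymp j^{-a}$ | $\xi^{2/(1+2a)}$ | $\xi^{1/(1+a)}$ |
| $s_j\asymp e^{-aj}$ | $\log^2\xi$ | $\log^2\xi$ |

## 6. Conclusions

For a fixed number of infinite-dimensional output spaces, the deterministic oracle complexity of a split problem on a known bounded set is determined, up to constants, by the singular values of its linear operator. The optimal cost is attained without knowledge of these singular values. For the null point and equilibrium problems, it is also compatible with strong convergence to the viscosity solution.

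The bounds count resolvent evaluations. The algorithms store past cuts and solve auxiliary convex programs exactly, so no claim is made about arithmetic cost or numerical performance. Randomized methods, variable resolvent parameters and the sharp dependence on $N$ are not covered. It also remains open whether the factor $q$ in Corollary 3 can be removed for every operator.
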